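# On the Linear Growth of the Spectral Abscissa and Radius: A Proof by Power Sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A(\epsilon)$ be an analytic family of complex square matrices. Burke and Overton found trace conditions that $A'(0)$ must satisfy if the spectral abscissa, or the spectral radius, increases at most linearly along a real sequence $\epsilon\downarrow0$. We give a short, self-contained proof of these necessary conditions, for arbitrary Jordan structure of $A(0)$.

The proof works with the power sums of the displacements in a cluster of eigenvalues. One residue calculation shows that their derivatives are, up to integer factors, the traces in question. The conditions then come from summing the identity $|z|^2=2z\operatorname{Re}z-z^2$ over the cluster. Puiseux-Newton series, versal deformations and the Gauss-Lucas theorem are not used.

## 1 Introduction

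Let $A(\epsilon)=A^{(0)}+\epsilon A^{(1)}+\cdots$ be an $n$ by $n$ complex matrix depending analytically on $\epsilon$ near $0$, and write $\Sigma(\epsilon)$ for its spectrum. Its *spectral abscissa* and *spectral radius* are

$$\alpha(\epsilon)=\max_{\lambda\in\Sigma(\epsilon)}\operatorname{Re}\lambda,\qquad \rho(\epsilon)=\max_{\lambda\in\Sigma(\epsilon)}|\lambda| .$$

They govern the stability of linear systems in continuous and discrete time. At a multiple eigenvalue either one may increase faster than linearly. For example,

$$A(\epsilon)=\begin{bmatrix}1&1\\ c\epsilon&1\end{bmatrix} \tag{1}$$

has eigenvalues $1\pm\sqrt{c\epsilon}$. For small $\epsilon>0$ both functions increase at the rate $\epsilon^{1/2}$, unless $c$ is real and nonpositive. In that case $\alpha(\epsilon)=1$ and $\rho(\epsilon)=(1+|c|\epsilon)^{1/2}$.

Burke and Overton [6, Lemmas 4 and 5] found the general form of this restriction on $c$. Their results are Theorems 1 and 2 below. Their proof first restricts the coefficients of a perturbed polynomial by means of the Puiseux-Newton diagram. It then passes to matrices through Arnold's versal deformation [1] and a determinant formula due to J. Sylvester. The proof of the polynomial lemma and part of the proof for the spectral radius are deferred to later work; see [7].

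The polynomial step has been revisited several times. It was treated in [8] by a technique of Levantovskii [11]. The simplest earlier treatment known to us is that of Burke, Lewis and Overton [4], who use the Gauss-Lucas theorem to transfer the constraint on the roots to derivatives of the polynomial. The radius is reached in [5] by adding an analysis of how the roots split; see also Burke and Eaton [2]. To apply these arguments to matrices, one must still factor the characteristic polynomial and differentiate the factors. In [3] this is again done with Arnold's form.

Here we use power sums of the roots in place of coefficients, and this shortens both steps. In the first step, one identity gives the condition on the second power sum and shows that all higher ones are negligible. No induction on the degree, passage to derivatives or description of the splitting is needed. In the second step, the power sums are integrals of the resolvent and can be differentiated directly, with no factorization or reduction of $A(\epsilon)$. Beyond linear algebra, Theorems 1 and 2 use only the continuity of roots and Cauchy's integral formula. The auxiliary results [6, Lemmas 1 and 3] are recovered as Corollaries 1 and 2, but the theorems do not depend on them.

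Both steps have classical antecedents. For numbers in a half-plane whose boundary passes through the origin, the first two symmetric functions control the sum of the squared moduli. This observation underlies Szász's inequality for stable polynomials [12]; see Knese [10, Lemma 2.1]. Our Lemma 1 is an asymptotic form of the same idea. The calculation in Lemma 2 is the one Kato uses for the mean of a group of eigenvalues [9, Chapter II, §2], applied to higher powers. Our contribution is the proof obtained by combining the two.

## 2 Power Sums of Roots

Given complex numbers $z_1,\dots,z_d$, put

$$s_j=z_1^j+\cdots+z_d^j,\qquad j\ge1 .$$

In the following lemma the numbers $z_l$ depend on $\epsilon$, and the symbols $O$ and $o$ refer to the given sequence.

**Lemma 1** *Let $\epsilon$ run through a real sequence $\epsilon^\nu\downarrow0$. Suppose that $z_1,\dots,z_d$ tend to zero and that, for some complex constants $t_j$,*

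$$s_j=j\,t_j\,\epsilon+o(\epsilon),\qquad j\ge1. \tag{2}$$

*Suppose also that, for some complex $y\ne0$ and real $\delta$,*

$$\operatorname{Re}(\bar y z_l)\le\delta\epsilon+o(\epsilon),\qquad l=1,\dots,d. \tag{3}$$

*Then $\operatorname{Re}(\bar y t_1)\le d\delta$, the number $\bar y^2t_2$ is real and nonpositive, and $t_j=0$ for $j\ge3$.*

**Proof** Replacing $z_l$ by $\bar yz_l$ and $t_j$ by $\bar y^jt_j$, we may take $y=1$. Summing (3) gives $\operatorname{Re}t_1\le d\delta$.

Each of the $d$ numbers $\operatorname{Re}z_l$ is bounded above by a constant multiple of $\epsilon$, and their sum $\operatorname{Re}s_1$ is $O(\epsilon)$. Hence each is also bounded below by a constant multiple of $\epsilon$. Since $z_l\to0$, it follows that $z_l\operatorname{Re}z_l=o(\epsilon)$. Summing the identity $|z|^2=2z\operatorname{Re}z-z^2$ now gives

$$\sum_l|z_l|^2=-s_2+o(\epsilon)=-2t_2\,\epsilon+o(\epsilon). \tag{4}$$

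The left side is real and nonnegative, so $t_2$ is real and nonpositive. For $j\ge3$, (4) gives

$$|s_j|\le\Big(\max_l|z_l|\Big)^{j-2}\sum_l|z_l|^2=o(1)\,O(\epsilon)=o(\epsilon),$$

so $t_j=0$. □

To express this in terms of coefficients, write

$$\prod_{l=1}^d(z-z_l)=z^d+\beta_1z^{d-1}+\cdots+\beta_d, \tag{5}$$

and set $\beta_j=0$ for $j>d$. Newton's identities state that

$$s_j+\beta_1s_{j-1}+\cdots+\beta_{j-1}s_1+j\beta_j=0,\qquad j\ge1 .$$

Solving them recursively shows that the $\beta_j$ are all analytic functions of $\epsilon$ vanishing at $0$ if and only if the $s_j$ are. In that case the middle terms are $O(\epsilon^2)$, so

$$s_j'(0)=-j\,\beta_j'(0). \tag{6}$$

**Corollary 1** ([6, Lemma 1], with $z=\lambda-\lambda_0$) *Let the coefficients $\beta_j(\epsilon)$ in (5) be analytic and vanish at $0$. Suppose that the roots satisfy (3), with $y\neq0$, along a real sequence $\epsilon^\nu\downarrow0$. Then $\operatorname{Re}(\bar y\beta_1'(0))\ge-d\delta$, the number $\bar y^2\beta_2'(0)$ is real and nonnegative, and $\beta_j'(0)=0$ for $j\ge3$.*

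**Proof** The roots tend to zero with the coefficients. By (6), Lemma 1 applies with $t_j=-\beta_j'(0)$. □

## 3 Power Sums of Eigenvalues

Let $\lambda_1,\dots,\lambda_m$ be the distinct eigenvalues of $A^{(0)}$, with algebraic multiplicities $n_1,\dots,n_m$. Take any block diagonalization

$$P^{-1}A^{(0)}P=\operatorname{Diag}(D_1,\dots,D_m),\qquad D_k=\lambda_kI+N_k, \tag{7}$$

where $N_k$ is a nilpotent $n_k$ by $n_k$ matrix. Let $B_1,\dots,B_m$ be the diagonal blocks of $P^{-1}A^{(1)}P$ in the same partition, and define

$$t_{kj}=\operatorname{tr}(N_k^{j-1}B_k),\qquad j\ge1 .$$

Thus $t_{k1}=\operatorname{tr}B_k$, and $t_{kj}=0$ for $j>n_k$.

Fix $k$, and choose $r>0$ so that the disk $|\lambda-\lambda_k|\le r$ contains no other eigenvalue of $A^{(0)}$. By continuity of roots, for small $|\epsilon|$ the matrix $A(\epsilon)$ has no eigenvalue on the boundary of the disk and exactly $n_k$ inside, counted with multiplicity. Write these, in any order, as

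$$\lambda_k+z_1,\ \dots,\ \lambda_k+z_{n_k}.$$

The displacements $z_l$ tend to zero with $\epsilon$. From now on $s_j(\epsilon)$ denotes their $j$th power sum.

**Lemma 2** *For each $j\ge1$, the function $s_j$ is analytic near $0$, and*

$$s_j(\epsilon)=j\,t_{kj}\,\epsilon+O(\epsilon^2).$$

**Proof** Clearly $s_j(0)=0$. Let $R(z,\epsilon)=((\lambda_k+z)I-A(\epsilon))^{-1}$. Its trace is the sum of $(\lambda_k+z-\lambda)^{-1}$ over the eigenvalues $\lambda$ of $A(\epsilon)$, counted with multiplicity. By Cauchy's formula,

$$s_j(\epsilon)=\frac1{2\pi i}\oint_{|z|=r}z^j\operatorname{tr}R(z,\epsilon)\,dz, \tag{8}$$

which is analytic in $\epsilon$. Since $\partial_\epsilon R=RA'R$ and $\partial_zR=-R^2$, we have

$$\partial_\epsilon\operatorname{tr}R=\operatorname{tr}(R^2A')=-\partial_z\operatorname{tr}(RA').$$

Differentiating (8) and integrating by parts therefore gives

$$s_j'(0)=\frac j{2\pi i}\oint_{|z|=r}z^{j-1}\operatorname{tr}\big(R(z,0)A^{(1)}\big)\,dz .$$

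By (7), the trace in this integral is $\sum_h\operatorname{tr}\big(((\lambda_k+z)I-D_h)^{-1}B_h\big)$. The terms with $h\ne k$ are analytic for $|z|\le r$ and contribute nothing. The remaining term is

$$\operatorname{tr}\big((zI-N_k)^{-1}B_k\big)=\sum_{q=1}^{n_k}t_{kq}\,z^{-q}.$$

Taking the residue gives $s_j'(0)=j\,t_{kj}$. □

**Corollary 2** ([6, Lemma 3]) *For small $|\epsilon|$, the eigenvalues of $A(\epsilon)$ near $\lambda_k$ are the zeros of a polynomial*

$$(\lambda-\lambda_k)^{n_k}+\sum_{j=1}^{n_k}\beta_{kj}(\epsilon)(\lambda-\lambda_k)^{n_k-j}$$

*whose coefficients are analytic and satisfy $\beta_{kj}(0)=0$ and $\beta_{kj}'(0)=-\operatorname{tr}(N_k^{j-1}B_k)$.*

**Proof** Take the polynomial (5) with $d=n_k$ and $z=\lambda-\lambda_k$. By Lemma 2 and Newton's identities, its coefficients are analytic and vanish at $0$. Their derivatives are given by (6). □

## 4 The Spectral Abscissa

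**Theorem 1** ([6, Lemma 4]) *Let $A(\epsilon)$ be analytic near $0$, with $\lambda_k$, $n_k$, $N_k$ and $B_k$ as in Section 3. Let $\delta$ be real, and assume that*

$$\alpha(\epsilon)\le\alpha(0)+\delta\epsilon+o(\epsilon)$$

*along a real sequence $\epsilon^\nu\downarrow0$. Then every $k$ with $\operatorname{Re}\lambda_k=\alpha(0)$ satisfies*

$$\operatorname{Re}\operatorname{tr}B_k\le n_k\delta,$$

$$\operatorname{Re}\operatorname{tr}(N_kB_k)\le0,\qquad \operatorname{Im}\operatorname{tr}(N_kB_k)=0,$$

$$\operatorname{tr}(N_k^{j-1}B_k)=0,\qquad j=3,\dots,n_k.$$

**Proof** Along the sequence, the displacements from $\lambda_k$ satisfy

$$\operatorname{Re}z_l\le\alpha(\epsilon)-\alpha(0)\le\delta\epsilon+o(\epsilon).$$

By Lemma 2 we may apply Lemma 1 with $d=n_k$, $t_j=t_{kj}$ and $y=1$. □

## 5 The Spectral Radius

**Theorem 2** ([6, Lemma 5]) *Let $A(\epsilon)$ be analytic near $0$, with $\lambda_k$, $n_k$, $N_k$ and $B_k$ as in Section 3. Let $\delta$ be real, and assume that*

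$$\rho(\epsilon)\le\rho(0)+\delta\epsilon+o(\epsilon)$$

*along a real sequence $\epsilon^\nu\downarrow0$. Then every $k$ with $|\lambda_k|=\rho(0)$ satisfies*

$$\operatorname{Re}(\bar\lambda_k\operatorname{tr}B_k)+|\operatorname{tr}(N_kB_k)|\le n_k\delta|\lambda_k|, \tag{9}$$

$$\operatorname{Re}\big(\bar\lambda_k^2\operatorname{tr}(N_kB_k)\big)\le0,\qquad\operatorname{Im}\big(\bar\lambda_k^2\operatorname{tr}(N_kB_k)\big)=0, \tag{10}$$

$$\operatorname{tr}(N_k^{j-1}B_k)=0,\qquad j=3,\dots,n_k. \tag{11}$$

**Proof** Along the sequence we have $0\le|\lambda_k+z_l|\le|\lambda_k|+\delta\epsilon+o(\epsilon)$. Squaring gives

$$\operatorname{Re}(\bar\lambda_kz_l)+\tfrac12|z_l|^2\le\delta|\lambda_k|\epsilon+o(\epsilon). \tag{12}$$

Summing over $l$ and using $|s_2|\le\sum_l|z_l|^2$, we obtain

$$\operatorname{Re}(\bar\lambda_ks_1)+\tfrac12|s_2|\le n_k\delta|\lambda_k|\epsilon+o(\epsilon).$$

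Divide by $\epsilon$ and pass to the limit. By Lemma 2, the result is (9).

If $\lambda_k\ne0$, then (12) implies (3) with $y=\lambda_k$ and with $\delta|\lambda_k|$ in place of $\delta$. Lemmas 1 and 2 then give (10) and (11).

If $\lambda_k=0$, then (10) is trivial. Moreover $|z_l|\le\rho(\epsilon)=O(\epsilon)$, so $s_j=O(\epsilon^j)$ along the sequence, and (11) follows from Lemma 2. □

**Remark.** In example (1) with $c$ real and negative, we have $\operatorname{tr}B_1=0$ and $\operatorname{tr}(N_1B_1)=c$, and we may take $\delta=|c|/2$. Equality then holds in (9), so the coefficient of its second term cannot be increased.
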